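\documentstyle[prb,aps,preprint]{revtex}
\newcommand{\av}[1]{\langle #1\rangle}
\begin{document}

\draft
\title{The slowest products of random probability matrices
and the arithmetic of their order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
I consider products of independent identically distributed $D\times D$
probability matrices $T$ whose elements share one distribution but may depend
on each other arbitrarily. I ask how small the decay exponent $\lambda$ of the
mean distance between the rows of the product can be. Suppose that each row of
$T$ has $k$ equal nonzero elements and that $k/D\to p$ as $D\to\infty$. For
$1/2<p<1$ the least exponent tends to $\ln[p/(1-p)]$. For $0<p<1/2$, with $1/p$
not an integer, it is $(\gamma+o(1))/D$. Here $\gamma$ is the least eigenvalue
of finitely many explicit tridiagonal matrices, determined by the residues of
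$D$ modulo the integers below $1/p$. It vanishes exactly when $D$ has a prime
factor below $1/p$. For prime $D$ and any element distribution I prove
$\lambda\ge(1-\av{{\rm per}\,T})D^{-C\ln D}$, where ${\rm per}$ is the
permanent and $C$ is an absolute constant.
\end{abstract}
{\bf Key words:} random probability matrix, convergence rate, coalescence,
evolving sets
\pacs{PACS: 02.10, 02.50}

Products of random probability matrices describe Markov chains in a fluctuating
environment, as well as repeated averaging in a changing network.
Wang\cite{wang} stated that such a product approaches a matrix with equal rows
exponentially fast if the factors are independent and identically distributed
and all their elements have the same distribution. For one family of examples he
found numerically that the exponent grows with the order $D$. His examples have
independent rows, as do the classical solvable models\cite{assche,cl}; see
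Ref.~\onlinecite{mck} for further solvable cases. Convergence criteria and rates
are also known under conditions such as a positive diagonal\cite{tn,baj}. Wang's
hypothesis itself mentions neither independent rows nor the diagonal. Taken
literally it does not force convergence, since a uniformly random permutation
matrix satisfies it.

The closest earlier work concerns random maps, that is, probability matrices of
zeros and ones. It follows from Friedman's weight argument\cite{fried} that, if
the mean matrix is irreducible and doubly stochastic, the limiting rank of the
product divides $D$; see Kari\cite{kari}, and Ref.~\onlinecite{classes} for a
recent account. Grimmett and Holmes\cite{gh} showed that every divisor occurs
when all elements have mean $1/D$. These results decide whether trajectories can
fail to merge. They do not say how long merging takes, and for general random
maps it can take a time exponential in $D$\cite{gusev}.

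In this work I ask what rate of convergence follows from the common
distribution of the elements alone. Let $T,T_1,T_2,\ldots$ be independent
identically distributed $D\times D$ matrices with $T(ij)\ge0$ and
$\sum_jT(ij)=1$. Throughout, every $T(ij)$ has the same distribution function
$F$, so that $\av{T(ij)}=1/D$, where $\av{\cdots}$ is the expectation. Nothing
is assumed about the dependence within one matrix. Put $A(n)=T_n\cdots T_1$ and
\begin{equation}
\tau(A)=\max_{i,i'}\frac12\sum_j|A(ij)-A(i'j)|,\qquad
\lambda=-\lim_{n\to\infty}\frac1n\ln\av{\tau(A(n))}.
\end{equation}
The limit exists in $[0,\infty]$ because $\tau$ is submultiplicative. It is the
same for the right product $T_1\cdots T_n$, which has the law of $A(n)$. Wang's
simulations also measure the decay of a mean difference between rows. By the
Borel--Cantelli lemma, lower bounds on $\lambda$ hold for the almost sure
exponent too. Let $\lambda_*(F)$ be the infimum of $\lambda$ over all laws of
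$T$ with the given $D$ and $F$.

The answer is simplest for the distribution $F_k$ which takes the value $1/k$
with probability $k/D$ and the value $0$ otherwise. Let $D\to\infty$ and
$k/D\to p$. I show that $\lambda_*(F_k)\to\ln[p/(1-p)]$ if $1/2<p<1$, and that
\begin{equation}
\label{main}
D\lambda_*(F_k)=\min_{2\le r<1/p}\gamma(r,D)+o(1)
\end{equation}
if $0<p<1/2$ and $1/p$ is not an integer. Here $\gamma(r,D)$ is the least
eigenvalue of
\begin{equation}
\label{eig}
r\,\theta_j(1-\theta_j)\,(2g_j-g_{j-1}-g_{j+1})=\gamma g_j,\qquad
0<j<r,\qquad g_0=g_r=0,
\end{equation}
and $\theta_j$ is the fractional part of $jD/r$.

Two definitions are needed for general $F$. An {\it $F$-row} is an exchangeable
random probability vector of length $D$ whose elements have distribution $F$.
For an integer $s\ge2$, put
\begin{equation}
\ell_s=D\int_0^{1-1/s}F^{-1}(u)\,du ,
\end{equation}
where $F^{-1}$ is the quantile function. Thus $\ell_s>0$ exactly when an element
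is nonzero with probability greater than $1/s$. For $F_k$ one has
$\ell_s=(1-D/(sk))_+$. Three propositions follow, the last of which gives
(\ref{main}).

{\bf Proposition 1:} Let $X$ be an $F$-row and $h=\lfloor D/2\rfloor$. Let
$\Theta$ be the sum of the $h$ largest of $X_1,\ldots,X_{2h}$ minus the sum of
the $h$ smallest. Then
\begin{equation}
\label{p1}
-\ln(1-2\ell_2)\le\lambda_*(F)\le-\ln\av{\Theta}.
\end{equation}

We begin with a reduction to sets, which is used in all three proofs. For a set
$S$ of states write $\beta(S)=|S|/D$, and let $1_S$ be its indicator column. Let
$\psi$ be concave on $[0,1]$, zero at the end points and positive between them.
For a column $f$ with ordered elements $f_{(1)}\ge\cdots\ge f_{(D)}$, put
\[
N(f)=\int_{-\infty}^{\infty}\psi(\beta\{f>x\})\,dx
=\sum_{j=1}^D\left[\psi\left(\frac jD\right)
-\psi\left(\frac{j-1}D\right)\right]f_{(j)} .
\]
The brackets decrease with $j$, so the sum is the maximum of the corresponding
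sums over all orderings of $f$. Hence $N$ is convex and positively homogeneous.
It ignores additive constants, and for fixed $D$ it is comparable to
$\max f-\min f$. Let
\[
\rho_n=\max_{0<|S|<D}\av{N(A(n)1_S)}/\psi(\beta(S)).
\]
Writing $f-\min f$ as an integral of indicators of level sets gives
$\av{N(A(n)f)}\le\rho_nN(f)$ for every $f$. By iteration,
\begin{equation}
\label{rho}
n\lambda\ge-\ln\rho_n\ge1-\rho_n .
\end{equation}

Call a chain of sets $S_0,S_1,\ldots$ a {\it rounding} if $S_n$ is produced from
$S_{n-1}$, $T_n$ and fresh randomness, so that it contains each state $i$ with
conditional probability $(T_n1_{S_{n-1}})(i)$. Then $\beta_n=\beta(S_n)$ is a
martingale, and the mean of $1_{S_n}$ given the matrices is $A(n)1_{S_0}$.
Jensen's inequality and (\ref{rho}) give the following. For each $n$ and $\psi$
there is a set $S_0$, with $0<|S_0|<D$, such that every rounding started from
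$S_0$ satisfies
\begin{equation}
\label{key}
\psi(\beta_0)-\av{\psi(\beta_n)}\le n\lambda\,\psi(\beta_0).
\end{equation}

For the lower bound in (\ref{p1}) take $\psi(x)=\min(x,1-x)$. Then
$N(f)\le D^{-1}\sum_i|f_i-c|$ for any $c$. If $m$ is a median of $F$, the choice
$c=m|S|$ gives
\[
\av{N(T1_S)}\le|S|\,\av{|T(11)-m|}=\beta(S)(1-2\ell_2).
\]
The left side is unchanged when $S$ is replaced by its complement. Thus
$\rho_1\le1-2\ell_2$.

For the upper bound, split the first $2h$ states into halves $P_+$ and $P_-$.
Form a row $\omega_\pm$ by putting the $h$ largest of $X_1,\ldots,X_{2h}$ on
$P_\pm$ and the others on $P_\mp$, each group in uniformly random order. Draw a
fair sign $\xi$, and let the rows of $T$ indexed by $P_\pm$ equal
$\omega_{\pm\xi}$. If $D$ is odd, both $\omega_\pm$ end with $X_D$, and row $D$
is $\omega_\xi$. Every element of $T$ has distribution $F$. The row
$w=\omega_+-\omega_-$ is nonnegative on $P_+$ with sum $\Theta$, nonpositive on
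$P_-$ with sum $-\Theta$, and zero elsewhere. So $w_1T_2=\pm\Theta_1w_2$, and
$\tau(T_1\cdots T_n)=\Theta_1\cdots\Theta_n$. This proves the proposition.

For $F_k$ with $1/2<p<1$, both $1-2\ell_2$ and $\av{\Theta}$ tend to $(1-p)/p$.
Wang's simulations use the row $X_i=x_i/\sum_jx_j$, with $x_j$ independent and
uniform on $[0,1]$. By the law of large numbers both quantities then tend to
$1/2$, so $\lambda_*(F)\to\ln2$. The growth of $\lambda$ with $D$ is therefore
not a consequence of the element distribution.

The lower bound in (\ref{p1}) is empty when an element vanishes with probability
at least $1/2$. From this point on the divisors of $D$ matter.

{\bf Proposition 2:} There is an absolute constant $C$ with the following
properties. If $2\le s\le D$ and $D$ has no divisor $d$ with $1<d<s$, then
\begin{equation}
\label{p2a}
\lambda\ge\ell_s\,s^{-C\ln s}/D .
\end{equation}
If $D$ is prime, then
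\begin{equation}
\label{p2b}
\lambda\ge(1-\av{{\rm per}\,T})\,D^{-C\ln D}.
\end{equation}
The last bound is positive unless $T$ is almost surely a permutation matrix.

To prove this we draw from $T$ a random map $\phi$ of the states, with
$\Pr(\phi(i)=j\,|\,T)=T(ij)$. Each $\phi(i)$ is then uniformly distributed. We
want a number $\epsilon$ such that
\begin{equation}
\label{coll}
\Pr(\phi\mbox{ is not injective on }I)\ge\epsilon
\quad\mbox{for every set $I$ of $s$ states.}
\end{equation}
If the $\phi(i)$ are drawn independently given $T$, then (\ref{coll}) holds with
$s=D$ and $\epsilon=1-\av{{\rm per}\,T}$. The permanent is $1$ only when the
rows have disjoint supports, that is, only for permutation matrices.

For general $s$ we use a standard simultaneous coupling\cite{kt,as}. Take
independent unit exponential variables $E_j$, and let $\phi(i)$ be the $j$ which
minimizes $E_j/T(ij)$. When $T(ij)$ and $T(i'j)$ are positive,
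\[
\Pr(\phi(i)=\phi(i')=j\,|\,T)
=\left[\sum_l\max\left(\frac{T(il)}{T(ij)},\frac{T(i'l)}{T(i'j)}\right)
\right]^{-1}\ge\frac12\min(T(ij),T(i'j)).
\]
The sum of these minima over all pairs in $I$ is at least
$\sum_{i\in I}T(ij)-\max_{i\in I}T(ij)$. The maximum is at most
$x+\sum_{i\in I}(T(ij)-x)_+$, whose mean for $x=F^{-1}(1-1/s)$ is
$s(1-\ell_s)/D$. Summing over $j$, we find that the merging probabilities of the
pairs in $I$ add up to at least $s\ell_s/2$. So (\ref{coll}) holds with
$\epsilon=\ell_s/s$.

Draw $\phi_n$ from $T_n$ in either way, and put
$\Phi_t=\phi_t\circ\cdots\circ\phi_1$. The {\it classes} of a map are the
nonempty preimages of single states, and the {\it mass} of a class is its size
divided by $D$. Friedman's argument shows that the masses of $\Phi_t$ are
eventually equal. We need to know that they can be nearly equal after a time
which depends only on $s$ and $\epsilon$.

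{\bf Lemma 1:} Assume (\ref{coll}) with $\epsilon>0$. There are integers $t$ and
$r$, with $t+1\le s^{C_0\ln s}/\epsilon$ and $1\le r<s$, such that with
probability at least $1/(2s)$ some $r$ classes of $\Phi_t$ have masses
satisfying
\begin{equation}
\label{equal}
\sum_{i=1}^r\left|m_i-\frac1r\right|+\left(1-\sum_{i=1}^rm_i\right)
\le\frac1{4s}.
\end{equation}
The constant $C_0$ is absolute.

Let $x$ be an independent uniform state and $M_t$ the mass of its class under
$\Phi_t$. Then $M_t$ increases with $t$, and $c_t=\av{M_t}$ is the mean sum of
the squared masses. Put $\Delta_t=c_{2t+1}-c_t$.

We first show that $\Delta_t$ controls the spread of $M_t$. Write
$\Phi_{2t+1}=\Psi\circ\phi_{t+1}\circ\Phi_t$. The state $\Phi_{t+1}(x)$ is
uniform and independent of $(x,\Phi_t)$. Hence the mass $M'$ of its class under
$\Psi$ is an independent copy of $M_t$. Let $n_j$ and $m'_j$ be the masses of
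the preimages of $j$ under $\Phi_{2t+1}$ and $\Psi$. Given the maps, $x$ ends at
$j$ with probability $n_j$, and then $M_{2t+1}=n_j$ and $M'=m'_j$. Thus
$\av{M'^2/M_{2t+1}}\le\av{\sum_jm_j'^2}=c_t$. Since $M_t\le M_{2t+1}$,
\[
\av{(M_t-M')_+^2/M_t}\le\av{(M_{2t+1}-M')^2/M_{2t+1}}\le\Delta_t .
\]
The function $(y-z)_+^2/y$ is convex in each variable, and $M_t\le1$. Therefore
\begin{equation}
\label{spread}
{\rm Var}\,M_t\le\Delta_t,\qquad
\av{(M_t-c_t)_+^2/M_t}\le\Delta_t,\qquad
\av{(c_t-M_t)_+^2}\le c_t\Delta_t .
\end{equation}

Next we claim that
\begin{equation}
\label{ends}
c_b-c_a\le72(\Delta_a+\Delta_b)\qquad
\mbox{if $a\le b$ and $c_b\le\frac54c_a$.}
\end{equation}
A class of mass $m$ at time $b$ is a union of classes of masses $m_i$ at time
$a$, and it contributes $\sum_im_i(m-m_i)$ to the increase of the sum of
squares. At most one $m_i$ exceeds $m/2$, and its term is at most $m$ times the
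sum of the other masses. The contribution is thus at most
$2m\sum_{m_i\le m/2}m_i$, so
\[
c_b-c_a\le2\av{M_b;\,M_b\ge2M_a}.
\]
On the event $M_b\ge\frac32c_a$ we have $M_b\ge\frac65c_b$, and hence
$M_b\le36(M_b-c_b)^2/M_b$. On the rest of the event $M_b\ge2M_a$ we have
$M_b<\frac32c_a$ and $M_a<\frac34c_a$. By (\ref{spread}) the last inequality has
probability at most $16\Delta_a/c_a$. So
$c_b-c_a\le2(36\Delta_b+24\Delta_a)$, which proves (\ref{ends}).

Let $t_0=\lceil1/\epsilon\rceil$. By (\ref{coll}), with probability at least
$1/2$, two of any $s$ given states merge within $t_0$ steps. Applied to $s$
independent uniform states, this gives $c_{t_0}\ge s^{-2}$. Put
\[
t_{l+1}=2t_l+1,\qquad \eta=2^{-12}s^{-6},\qquad q=\lceil73\ln(1/\eta)\rceil .
\]
The numbers $c_{t_l}$ increase within $[s^{-2},1]$, with increments
$\Delta_{t_l}$. Group the increments into consecutive runs of length $2q+1$.
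Over one of the first $1+\log_{5/4}s^2$ runs, $c_{t_l}$ grows by a factor at
most $5/4$. Let $l$ be the middle index of this run, and put
$\Sigma_j=\sum_{|i-l|\le j}\Delta_{t_i}$. With $a=t_{l-j}$ and $b=t_{l+j}$,
inequality (\ref{ends}) gives $\Sigma_{j-1}\le72(\Sigma_j-\Sigma_{j-1})$ for
$1\le j\le q$. Hence $t=t_l$ satisfies $\Delta_t\le(72/73)^q\le\eta$. Also
$t+1=2^l(t_0+1)$ with $l=O(\ln^2s)$, as required.

Write $c=c_t$, and call a class of $\Phi_t$ large if its mass is at least $c/2$.
If there are at least $s$ large classes, two of them merge by time $2t+1$ with
probability at least $1/2$. This raises the sum of squares by at least $c^2/2$.
So the probability of at least $s$ large classes is at most $4\eta s^4<1/4$. The
sum $\sum_im_i(m_i-c)^2$ over all classes has mean ${\rm Var}\,M_t\le\eta$, so
it exceeds $4\eta$ with probability at most $1/4$.

Outside these two events there are $r<s$ large classes. They satisfy
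$\sum|m_i-c|\le s^2\sqrt{8\eta}$, and the other classes have total mass at most
$16\eta s^4$. In particular $r\ge1$. The sum of these two bounds is less than
$1/(8s)$, and it also bounds $|1-rc|$. This gives (\ref{equal}) with probability
at least $1/2$ for a random $r$. The most likely value of $r$ satisfies the
lemma.

We return to Proposition 2. The sets $S_n=\phi_n^{-1}(S_{n-1})$ form a rounding,
and $S_n$ has the law of $\Phi_n^{-1}(S_0)$. Let $\Vert y\Vert$ be the distance
from $y$ to the nearest integer. With $t$ and $r$ from the lemma, we claim that
for every $S_0$
\begin{equation}
\label{var}
{\rm Var}\,\beta_n\ge\Vert r\beta_0\Vert/(32s^3),\qquad n\ge t+1 .
\end{equation}
The variance increases with $n$, so take $n=t+1$. Condition on a map $\Phi_t$
which satisfies (\ref{equal}), and let $J$ count the $r$ chosen classes that
$\Phi_{t+1}$ sends into $S_0$. Then $J$ has mean $r\beta_0$, and
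$\beta'=\beta(\Phi_{t+1}^{-1}(S_0))$ satisfies $|r\beta'-J|\le1/4$. Let $J_0$ be
an integer nearest to $r\beta_0$. If $J\ne J_0$, then
\[
r|\beta'-\beta_0|\ge|J-J_0|-\frac34\ge\frac14|J-J_0| .
\]
Thus $(\beta'-\beta_0)^2\ge|J-J_0|/(16s^2)$ in all cases. The mean of $|J-J_0|$
is at least $\Vert r\beta_0\Vert$, and (\ref{var}) follows.

If $D$ has no divisor strictly between $1$ and $s$, then $r$ is coprime to $D$.
So $\Vert r\beta_0\Vert\ge1/D$ whenever $0<|S_0|<D$. For $\psi(x)=x(1-x)$ the
left side of (\ref{key}) is ${\rm Var}\,\beta_n$, and we obtain
$\lambda\ge1/[8s^3D(t+1)]$. The two choices of $\epsilon$ give (\ref{p2a}) and
(\ref{p2b}).

For fixed $s$ and $\ell_s$, the bound (\ref{p2a}) is of order $1/D$. The next
result identifies the constant when the elements are of size $O(1/D)$.

{\bf Proposition 3:} (a) Let $2\le r\le D$. If some $F$-row has at most $D/r$
nonzero elements almost surely, then there is a law of $T$ with element
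distribution $F$ for which
\begin{equation}
\label{p3a}
\lambda=-\ln\left[1-\gamma(r,D)/D\right].
\end{equation}
Moreover, $\gamma(r,D)>0$ exactly when $r$ and $D$ are coprime.

(b) Fix an integer $s\ge3$ and numbers $K,\ell>0$. As $D\to\infty$, uniformly
over all $F$ which are concentrated on $[0,K/D]$ and satisfy $\ell_s\ge\ell$,
\begin{equation}
\label{p3b}
D\lambda_*(F)\ge\min_{2\le r<s}\gamma(r,D)-o(1).
\end{equation}

Taking $s=\lceil1/p\rceil$ gives (\ref{main}).

It helps to see the case $r=2$ first. If $D$ is even, two equal blocks of states
can be exchanged at random and never mix. If $D$ is odd, one block is larger by
one state. Every row must be sent to the larger block with probability
$1/2+1/(2D)$, so both blocks are sent there with probability at least $1/D$.
This agrees with $\gamma(2,D)=1$.

For general $r$, cut a circle of length $D$ at the points
$\lfloor lD/r\rfloor$. This gives $r$ arcs, and a corresponding division of the
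states into blocks $P_1,\ldots,P_r$ of size at least $\lfloor D/r\rfloor$. For
each $l$, form a row $\omega_l$ by placing the nonzero elements of the $F$-row
at uniformly random distinct positions in $P_l$. Independently take $V$ uniform
on the circle, and let $\chi(l)$ be the index of the arc containing $V+lD/r$.
Let all rows of $T$ indexed by $P_l$ equal $\omega_{\chi(l)}$. Since
$\Pr(\chi(l)=l')=|P_{l'}|/D$, every element has distribution $F$. The value of
$\tau(T_1\cdots T_n)$ is $0$ if $\chi_n\circ\cdots\circ\chi_1$ is constant, and
$1$ otherwise.

Take $j$ cyclically consecutive blocks in a uniformly random position, where
$0<j<r$. Their total length exceeds $jD/r$ by $1-\theta_j$ with probability
$\theta_j$, and falls short of it by $\theta_j$ otherwise. Their preimage under
$\chi$ again consists of consecutive blocks. Its position is uniform given its
size, because adding $D/r$ to $V$ shifts it by one place. It has $j+1$ blocks
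with probability $r\theta_j(1-\theta_j)/D$, it has $j-1$ blocks with the same
probability, and otherwise it has $j$ blocks.

Repeated preimages of one uniform block thus give a birth and death chain $j_n$
with $j_0=1$, and
\[
\Pr(0<j_n<r)\le\av{\tau(T_1\cdots T_n)}\le r\Pr(0<j_n<r).
\]
On $\{1,\ldots,r-1\}$ its transition matrix is ${\bf I}-H/D$, where $H$ is the
matrix in (\ref{eig}). As $H$ is a nonnegative diagonal matrix times a positive
definite one, its eigenvalues are real and nonnegative. If $r$ and $D$ are
coprime, no $\theta_j$ vanishes. Then $\gamma>0$, and the Perron--Frobenius
theorem gives (\ref{p3a}) and a positive eigenvector $g$. Otherwise some
$\theta_j$ vanishes, so $\gamma=0$. The chain is then trapped at the first such
$j$ with positive probability, and $\lambda=0$. This proves (a).

For (b) we must show that no other law is slower at order $1/D$, whether or not
it has blocks. We use a second rounding, the evolving sets of Morris and
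Peres\cite{mp}. Its step is
\[
S\mapsto S'=\{i:\ (T1_S)(i)>U\},
\]
where $U$ is uniform on $[0,1]$ and independent of $T$. The next lemma says
that a set whose size stays near a noninteger value $bD$ must keep crossing that
value.

{\bf Lemma 2:} Fix $K$, an integer $n\ge3$ and $b,\theta\in(0,1)$. Consider a
sequence of laws with $D\to\infty$, with $T(ij)\le K/D$, and with $bD$ of
fractional part $\theta$. Put $\delta(S)=|S|-bD$. Suppose that $\delta(S_0)$ and
$D\,{\rm Var}\,\beta_n$ are bounded for the evolving sets $S_0,\ldots,S_n$. Then
\begin{equation}
\label{local}
\liminf\left[\av{|\delta(S_n)|}-|\delta(S_0)|\right]
\ge2\theta(1-\theta)(n-2).
\end{equation}

We may pass to a subsequence on which the bracket converges to its lower limit,
and assume that this limit is finite. All further limits are taken along a fixed
free ultrafilter, so that every real sequence has a limit, possibly infinite. A
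set now means a sequence of sets, one for each law. A quantity is {\it bounded}
if its limit is finite. A random quantity $Y$ is {\it tight} if
$\lim\Pr(|Y|>L)$ tends to zero as $L\to\infty$. Tight quantities with values in
a fixed lattice have limiting laws, and $\av{\cdots}_\infty$ denotes the mean
under these laws. It may differ from the limit of the means.

Two sets are {\it close} if their symmetric difference has bounded size. A limit
statement proved for all sets close to a given one holds uniformly within any
fixed distance of it, since one can choose the worst set for each law. Put
$v(S)=D\,{\rm Var}\,\beta(S')$, and call $S$ {\it quiet} if $v(S)$ is bounded.
By the martingale property, $\av{|\delta(S_i)|}$ is bounded for $i\le n$ and
$\av{v(S_i)}$ is bounded for $i\le n-1$. The proof has five steps.

(i) {\it Up to closeness there are finitely many quiet sets.} The matrix
$W(yz)=\sum_i\av{T(iy)T(iz)}$ is a symmetric probability matrix with elements at
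most $K/D$. For $0<\alpha<1$ put
\[
E_\alpha(S)=\{z:\ |(W1_S)(z)-1_S(z)|\ge\alpha\}.
\]
We claim that $|E_\alpha(S)|$ is bounded if $S$ is quiet. Take a subset $E$ of
$E_\alpha(S)\cap S$ with $h$ elements, $1\le h\le D/(2K)$. Put $f=T1_S$ and
$\zeta=Kh/D$. For $z\in E$ we have $\sum_i\av{T(iz)(1-f_i)}\ge\alpha$, and so
$\sum_i\av{T(iz);\,f_i\le1-\alpha/2}\ge\alpha/2$. Also
$(T1_E)(i)\le\min(f_i,\zeta)$. Hence $y(u)=\beta\{u<f\le1-\alpha/2\}$ satisfies
\[
\left\langle\int_0^\zeta y(u)\,du\right\rangle
=\frac1D\sum_i\av{\min(f_i,\zeta);\,f_i\le1-\alpha/2}\ge\frac{\alpha h}{2D}.
\]
Given $T$, the variance of $\beta(S')$ is the integral of
$(\beta\{u<f\le u'\})^2$ over $0<u<u'<1$. Keep only $u<\zeta$ and
$u'>1-\alpha/2$. The Cauchy--Schwarz inequality gives
\[
v(S)\ge D\,\frac\alpha2\,\frac1\zeta\left(\frac{\alpha h}{2D}\right)^2
=\frac{\alpha^3h}{8K}.
\]
Both $v$ and $E_\alpha$ are unchanged when $S$ is replaced by its complement, so
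the claim follows.

If two quiet sets differ in at most $D/(4K)$ states, the images of their
indicators under $W$ differ by at most $1/4$. Their symmetric difference then
lies in the union of their sets $E_{1/3}$, so they are close. Next,
${\rm tr}\,W^2\le K$, so the eigenvectors of $W$ with eigenvalue at least $1/2$
span a space of dimension at most $4K$. For quiet $S$ the claim shows that
$(W1_S-1_S)/\sqrt D$ tends to zero in Euclidean norm. Hence the distance from
$1_S/\sqrt D$ to the unit ball of that space tends to zero. Quiet sets which are
not close give vectors at distance at least $1/(2\sqrt K)$, so only finitely
many can be pairwise not close.

Choose one representative of each closeness class of quiet sets, and call it a
{\it core}. Let $Q(S)$ be a core nearest to $S$. For fixed $L$, all sets with
$v\le L$ are within a bounded distance of the cores, as one sees by choosing the
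farthest such set. So if $v(S)$ is tight for a random set $S$, then
$|S\triangle Q(S)|$ is tight.

(ii) {\it Close sets have the same successor.} Suppose that $\delta(S')$ is
tight, and put $f=T1_S$. For fixed $0<u<1$, monotonicity in $U$ gives
\[
\min(u,1-u)\Pr(|\delta\{f>u\}|>L)\le\Pr(|\delta(S')|>L).
\]
So $\delta\{f>u\}$ is tight. For $u<1/2$, the number $\nu$ of states with
$u<f_i\le1-u$ is therefore tight too. Let $R$ be close to $S$, put
$\zeta=K|R\triangle S|/D$, and use the same $T$ and $U$ for both sets. Then
$R'\ne S'$ only if $U$ is within $\zeta$ of some $f_i$. Given $T$, this has
probability at most $2u+2\zeta(\nu+1)$. As $\zeta\to0$ and $u$ is arbitrary,
\begin{equation}
\label{same}
\lim\Pr(R'\ne S')=0 .
\end{equation}

Call a core $Q$ {\it relevant} if $Q(S_i)=Q$ has positive limiting probability
for some $i\le n-2$. Then $\delta(Q)$ is bounded. By Markov's inequality there
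is a set $S$ close to $Q$ for which $\av{|\delta(S')|+v(S')}$ is bounded. By
(\ref{same}), $\delta(R')$ and $v(R')$ are tight for every $R$ close to $Q$. By
Fatou's lemma the numbers
\[
a_Q=\av{|\delta(Q')|}_\infty,\qquad \mu_Q=\av{\delta(Q')}_\infty
\]
are finite.

(iii) {\it A corrected successor has mean size $bD$.} For a relevant core $Q$
put
\[
\pi_Q=\sum_{\widetilde Q}p_{\widetilde Q}\,1_{\widetilde Q},\qquad
p_{\widetilde Q}=\lim\Pr(Q(Q')=\widetilde Q),
\]
where the sum is over the cores. Only boundedly many states have
$\pi_Q(z)\ne b$. To see this, note that $\pi_Q$ takes its values in a finite set
independent of $D$. So there is $\eta>0$ such that $|\pi_Q(z)-b|\ge\eta$ at all
these states. Since $\Pr(z\in Q')=\beta(Q)\to b$, each of them lies in
$Q'\triangle Q(Q')$ with probability at least $\eta-o(1)$. Choose $L$ so that
this set has more than $L$ elements with limiting probability less than
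$\eta/4$. Counting on the complementary event shows that there are at most
$2L/\eta$ such states.

Fix $0<\alpha<1/4$. Let $Z$ be a set of bounded size which contains all the
states just described, all the sets $E_\alpha(Q)$ for cores $Q$, and
$S_0\triangle Q(S_0)$. For any $S$, let $\widehat S$ agree with $S$ on $Z$ and
with $Q(S)$ outside $Z$. Put $d(S)=|S\triangle\widehat S|$. Note that
$\widehat S_0=S_0$.

For relevant $Q$, every core with $p_{\widetilde Q}>0$ has bounded $\delta$. So
the limiting law of $\delta(\widehat{Q'})$ has finite support. Its mean is the
limit of
\[
\sum_{\widetilde Q}p_{\widetilde Q}\,\delta(\widetilde Q)
+\sum_{z\in Z}(b-\pi_Q(z))=\sum_{z\notin Z}(\pi_Q(z)-b)=0 .
\]
If $x+\theta$ is an integer, then $|x|\ge(1-2\theta)x+2\theta(1-\theta)$. Also
$d(S)\ge|\delta(S)-\delta(\widehat S)|$. Therefore
\begin{equation}
\label{lattice}
\av{|\delta(\widehat{Q'})|}_\infty\ge2\theta(1-\theta),\qquad
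\av{d(Q')}_\infty\ge|\mu_Q| .
\end{equation}

(iv) {\it The cost of one step.} If $S$ is close to a relevant core $Q$, then
\begin{equation}
\label{step}
\lim\av{|\delta(S')|}\ge a_Q+\lim|\delta(\widehat S)-\mu_Q|
+(1-4\alpha)\lim d(S).
\end{equation}
Suppose first that $S=\widehat S$. The variable $x=\delta(S')$ has mean
$\delta(S)$, so
\[
\av{|x|}\ge\av{|x|;\,|x|\le L}+\big|\delta(S)-\av{x;\,|x|\le L}\big| .
\]
By (\ref{same}), $x$ has the limiting law of $\delta(Q')$. Take the limit, and
then let $L\to\infty$. This gives (\ref{step}).

In general, pass from $\widehat S$ to $S$ one state at a time. It suffices to
show that each change raises the left side of (\ref{step}) by at least
$1-4\alpha$. Consider the addition of a state $z$ to the current set $R$. Here
$z\notin Q$ and $z\notin Z$, so $(W1_R)(z)\le\alpha+o(1)$. Put $f=T1_R$,
$x=\delta(R')$ and $Y=|(R\cup\{z\})'|-|R'|$. Then $Y\ge0$, its mean given $T$ is
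$\sum_iT(iz)\le K$, and $\av{Y}=1$. Moreover
\[
|x+Y|-|x|=Y-2\min(Y,(-x)_+).
\]
On the event $U>1/2$ we use
\[
\av{Y;\,U>1/2}\le\sum_i\av{T(iz);\,f_i>1/2-K/D}
\le\frac{(W1_R)(z)}{1/2-K/D}\le2\alpha+o(1).
\]
On the event $U\le1/2$ we have $x\ge\delta\{f>1/2\}$. This event therefore
contributes at most
\[
L\Pr(Y>0)+K\Pr(\delta\{f>1/2\}<-L)
\]
to $\av{\min(Y,(-x)_+)}$. By step (ii) the first term tends to zero, and the
limit of the second is arbitrarily small for large $L$. The increase is thus at
least $1-4\alpha$. The removal of a state is the same argument applied to
complements. This proves (\ref{step}).

(v) {\it Summation.} Put $G(S)=\av{|\delta(S')|}-|\delta(S)|$, which is
nonnegative. The bracket in (\ref{local}) equals $\sum_{i<n}\av{G(S_i)}$. Define
\[
e_i=\av{|\delta(S_i)|}_\infty\quad(i\le n-1),\qquad
u_i=\av{|\mu_{Q(S_i)}|}_\infty\quad(i\le n-2).
\]
These numbers are finite and do not depend on $\alpha$. For $i\le n-2$, equation
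(\ref{same}) shows that $S_{i+1}$ is the successor of $Q(S_i)$ with probability
tending to one. Hence $e_{i+1}=\av{a_{Q(S_i)}}_\infty\ge u_i$, and
(\ref{lattice}) applies to $S_{i+1}$ given $Q(S_i)$.

Since $G\ge0$, we may apply (\ref{step}) on the event that $S_i$ is within
distance $L$ of a relevant core, discard the complementary event, and let
$L\to\infty$. This gives $\lim G(S_0)\ge e_1-u_0$, and for $1\le i\le n-2$
\[
\lim\av{G(S_i)}\ge e_{i+1}-e_i+2\theta(1-\theta)-u_i+(1-4\alpha)u_{i-1}.
\]
The sum is at least
\[
2\theta(1-\theta)(n-2)+(e_{n-1}-u_{n-2})-4\alpha\sum_iu_i .
\]
The middle term is nonnegative. Letting $\alpha\to0$ proves the lemma.

We can now prove (b). Suppose that, for some $\eta>0$, a sequence of laws with
$D\to\infty$ satisfies its hypotheses and
\[
D\lambda\le\min_{2\le r<s}\gamma(r,D)-\eta .
\]
In particular $D\lambda\le1$. Apply Lemma 1 with $\epsilon=\ell/s$, and pass to
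a subsequence on which $t$, $r$ and $D\bmod r$ are constant. If $r\ge2$, then
$\gamma=\gamma(r,D)\ge\eta$, so (\ref{eig}) has a positive eigenvector $g$. Let
$\psi_0$ be the piecewise linear function with $\psi_0(j/r)=g_j$, which is
concave by (\ref{eig}). If $r=1$, put $\psi_0=0$.

Fix $\kappa>0$ and $n\ge\max(t+1,3)$, and apply (\ref{key}) to
$\psi(x)=\psi_0(x)+\kappa x(1-x)$. We obtain sets $S_0$ such that both roundings
satisfy
\begin{equation}
\label{loss}
\psi_0(\beta_0)-\av{\psi_0(\beta_n)}+\kappa\,{\rm Var}\,\beta_n
\le n\lambda\,\psi(\beta_0).
\end{equation}
The first difference is nonnegative, and the right side is
$O(\beta_0(1-\beta_0)/D)$. So both variances are of this order. By (\ref{var})
the same is true of $\Vert r\beta_0\Vert$. For large $D$, the integer $j$
nearest to $r\beta_0$ can therefore be neither $0$ nor $r$. In particular
$r\ge2$.

Pass to a subsequence on which $j$ is constant. The hypotheses of Lemma 2 hold
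with $b=j/r$ and $\theta=\theta_j$. The slope of $\psi_0$ drops at $b$ by
$\sigma=r(2g_j-g_{j-1}-g_{j+1})$, so $\psi_0(x)+\sigma|x-b|/2$ is still concave.
For the evolving sets, Jensen's inequality, (\ref{local}) and (\ref{eig}) give
\[
D\left[\psi_0(\beta_0)-\av{\psi_0(\beta_n)}\right]
\ge\frac\sigma2\left[\av{|\delta(S_n)|}-|\delta(S_0)|\right]
\ge(n-2)\gamma g_j-o(1).
\]
With (\ref{loss}), this yields $(n-2)\gamma g_j\le n(\gamma-\eta)(g_j+\kappa/4)$.
If $n$ is large and $\kappa$ is small, the inequality fails for every $j$ with
$0<j<r$. This contradiction completes the proof of Proposition 3.

The constants in (\ref{main}) are easy to evaluate. If $D\equiv\pm1\pmod r$,
then $\theta_j(1-\theta_j)=j(r-j)/r^2$. The positive eigenvector is
$g_j=j(r-j)$, and $\gamma(r,D)=2/r$. This covers all coprime cases with $r\le4$.
If $r=5$ and $D\equiv\pm2\pmod5$, the symmetric eigenvectors give
$(5\gamma)^2-16(5\gamma)+24=0$. For example, let $1/6<p<1/5$ and let $D$ be
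large. Then $\lambda_*(F_k)=0$ if $D$ is divisible by $2$, $3$ or $5$. Along the
other values of $D$,
\[
D\lambda_*(F_k)\to\left\{\begin{array}{ll}
2/5, & D\equiv\pm1\pmod5,\\
(8-2\sqrt{10})/5\simeq0.335,\quad & D\equiv\pm2\pmod5.
\end{array}\right.
\]

In conclusion, the rate guaranteed by a common element distribution depends on
the arithmetic of the order of the matrices. For rows with a fixed fraction
$0<p<1$ of equal nonzero elements, with $1/p$ not an integer, the least exponent
is of order one when $p>1/2$. When $p<1/2$ it is zero if $D$ has a prime factor
below $1/p$, and otherwise of order $1/D$. In the last case a random rotation of
nearly equal blocks is asymptotically the slowest law. Formula (\ref{main})
concerns the averaged exponent, and for the almost sure exponent I claim it only
as a lower bound. I have not determined the constant when $1/p$ is an integer.
Nor do I know whether the factor $D^{-C\ln D}$ in (\ref{p2b}) can be replaced by
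a fixed power of $D$.

\end{document}
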